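\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eL}{\mathbf{L}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Density Stabilization for Locally Interacting
Nonholonomic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Elamvazhuthi and Berman on
the mean-field model of a swarm whose agents alternate between diffusing and
standing still. The switching rates are bounded Lipschitz functions of the
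local density error. The stopping rate is positive exactly where the density
of motionless agents is below a bounded target probability density, and the
restarting rate is positive exactly where it is above. The theorem states
that the target is globally asymptotically stable in $L^1$ among bounded,
non-negative initial data of unit mass. The original proof uses Gaussian
lower bounds on the heat kernel and a comparison principle. We replace these
by an elementary identity, which shows that the total mass that ever switches
state is at most the initial error. Solutions then converge by dominated
convergence, and conservation of mass identifies the limit. No heat kernel
estimate, compactness property, or boundary regularity is needed. The proof
therefore applies to any smooth bracket-generating vector fields on any
connected open set of finite volume, with the natural zero-flux boundary
condition.
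\end{abstract}

\section{Introduction}

Mean-field models describe a large robotic swarm by its probability density,
and so turn the task of covering a region into a stabilization problem for a
deterministic equation \cite{survey}. When agents can sense the density
around them, feedback laws can reach targets with disconnected supports and
let the agents come to rest. Such laws were found for Markov chains on finite
graphs in \cite{EBB}, and for discrete-time processes on compact Euclidean
sets in \cite{BEB}.

For nonholonomic agents in continuous time, this problem was solved by
Elamvazhuthi and Berman \cite{EB}. Their model couples a degenerate parabolic
partial differential equation (PDE) for the density $y_1$ of moving agents to
an ordinary differential equation for the density $y_2$ of motionless agents.
Their main theorem \cite[Theorem IV.22]{EB}, which is the subject of this
article, states that $(0,y^d)$ is globally asymptotically stable in $L^1$ for
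every bounded target density $y^d$. They also prove a separate exponential
stability result for non-interacting agents \cite[Theorem III.6]{EB}, which
we neither use nor reprove.

As explained in \cite{EB}, the linearization at the target is not
exponentially stable, and LaSalle's principle is hard to apply because
nothing smooths $y_2$. The proof in \cite{EB}, which is the only one we know
of, therefore shows that a persistent mass of moving agents would spread over
the whole domain and fill every deficit. This requires a pointwise lower
bound on $y_1$. The bound is derived from the Gaussian estimates of
\cite{CK,JS} through a comparison principle, which in turn rests on product
formulas and on approximation of time-dependent coefficients. On a domain
with boundary, the theorem is accordingly restricted to the Laplacian, with a
$C^{1,1}$ boundary and a chain condition.

Relative to \cite{EB}, the \textbf{main contributions} of this article are as
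follows.
\begin{enumerate}
\item A proof that needs no lower bound on $y_1$ beyond $y_1\geq0$. The
reaction term always moves $y_2$ toward $y^d$, so its absolute value has a
finite integral over space and time. Hence $y_2$ converges, and $y_1$, which
solves a heat equation with an integrable source, converges to a constant.
The reaction term vanishes at the limit, and mass balance leaves $(0,y^d)$ as
the only possibility.
\item Removal of the restrictions on the boundary. Under the same conditions
on the rates and the data, the proof covers smooth bracket-generating vector
fields on any connected open set of finite volume. It also shows that the
$L^1$ distance to the target never increases.
\end{enumerate}
No result of \cite{EB} is used in our proofs. In particular, we prove
existence, uniqueness, and non-negativity of solutions, by a single
fixed-point argument.

Several ideas come from earlier work. The sign property of the reaction term
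underlies the partial monotonicity result \cite[Proposition IV.18]{EB}, of
which our identity is a quantitative form, and mass balance is also used in
\cite{EB} to conclude. Exploiting the space-time integrability of a reaction
term is classical for two diffusing species with a reaction of one sign
\cite{Masuda,HK}; see \cite{Pierre} for $L^1$ estimates of reaction terms in
general. In the present system the reaction changes sign and one species does
not diffuse. Other systems with a non-diffusing species have been treated by
entropy methods \cite{FPT,EMT}. The semigroup and fixed-point arguments below
are standard. What we add is the observation that the sign property makes the
reaction term integrable, and that this suffices for the theorem.

Section \ref{sec:not} fixes the setting. Section \ref{sec:lin} proves the
properties of the diffusion that we need, and Section \ref{sec:main} proves
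the theorem. Section \ref{sec:ex} gives two examples concerning its
hypotheses.

\section{Notation}
\label{sec:not}

Throughout, $\Omega$ is a nonempty, open, connected subset of a smooth
$N$-dimensional Riemannian manifold, and its volume $|\Omega|$ is finite. All
functions are real-valued, and pointwise relations hold almost everywhere
(a.e.). The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and
$\langle f\rangle=|\Omega|^{-1}\int_\Omega f\,d\x$ is the mean of $f$. Since
$|\Omega|<\infty$, the space $L^2(\Omega)$ embeds continuously in
$L^1(\Omega)$. For $\y=(y_1,y_2)$ in
$\eL^p(\Omega)=L^p(\Omega)\times L^p(\Omega)$, we put $|\y|=|y_1|+|y_2|$ and
$\|\y\|_p=\|y_1\|_p+\|y_2\|_p$.

Let $X_1,\dots,X_m$ be smooth vector fields on $\Omega$ that are
\emph{bracket generating}: together with their iterated Lie brackets, they
span the tangent space at each point. They act on functions in the sense of
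distributions. Let $WH^1(\Omega)$ consist of those $f\in L^2(\Omega)$ with
$X_if\in L^2(\Omega)$ for all $i$, and define on this space
\[
\omega(f,h)=\sum_{i=1}^m\int_\Omega (X_if)(X_ih)\,d\x .
\]
This form is symmetric, non-negative, and densely defined. It is closed
because each $X_i$ is continuous on distributions. By the representation
theorem for such forms \cite[Section VI.2]{Kato}, it defines a self-adjoint
operator $A\geq0$ on $L^2(\Omega)$, where $Af=h$ means that
$f\in WH^1(\Omega)$ and $\omega(f,\varphi)=\int_\Omega h\varphi\,d\x$ for all
$\varphi\in WH^1(\Omega)$. Thus $A$ is the weak form of $\sum_iX_i^*X_i$ with
zero flux through the boundary. We write $\T(t)=e^{-tA}$ for the associated
strongly continuous semigroup of self-adjoint contractions.

The operator $A$ is the one denoted by $A^{\mathbf 1}_{\mathbf 1}$ in
\cite{EB}. Both cases of \cite[Assumption IV.4]{EB} are included. The choice
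$X_i=\partial/\partial x_i$ on a bounded Euclidean domain gives the Neumann
Laplacian, and $\Omega$ may be a compact connected manifold without boundary.

We will use the chain rule: if $f\in WH^1(\Omega)$ and
$\phi\in C^1(\mathbb R)$ has a bounded derivative, then
\begin{equation}
\label{eq:chain}
\phi(f)\in WH^1(\Omega),\qquad X_i\phi(f)=\phi'(f)X_if .
\end{equation}
Indeed, Friedrichs' lemma \cite{Fr} states that in a coordinate chart the
mollifications $f_\epsilon$ of $f$ satisfy $f_\epsilon\to f$ and
$X_if_\epsilon\to X_if$ in $L^2_{\rm loc}$. The formula in \eqref{eq:chain}
holds for $f_\epsilon$ and passes to the limit along an a.e.\ convergent
subsequence.

\section{Diffusion without Agent Interactions}
\label{sec:lin}

The following lemma collects the properties of the semigroup on which the
rest of the article depends.

\begin{lemma}
\label{lem:lin}
Let $f\in L^2(\Omega)$ and $t\geq0$.
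\begin{enumerate}
\item $\T(t)1=1$ and $\langle\T(t)f\rangle=\langle f\rangle$.
\item $\T(t)$ preserves non-negativity, and $\|\T(t)f\|_1\leq\|f\|_1$.
\item $\T(t)f\to\langle f\rangle$ in $L^1(\Omega)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Since $A1=0$, we have $\T(t)1=1$. The second claim follows because $\T(t)$
is self-adjoint.

2) Let $\lambda>0$, $f\geq0$, and $h=(I+\lambda A)^{-1}f$. Put
$\phi(s)=-s^2/(1+s^2)$ for $s<0$ and $\phi(s)=0$ for $s\geq0$, so that
$\phi\leq0\leq\phi'$. By \eqref{eq:chain}, $\omega(h,\phi(h))\geq0$.
Therefore
\[
\int_\Omega h\phi(h)\,d\x
=\int_\Omega f\phi(h)\,d\x-\lambda\,\omega(h,\phi(h))\leq0 .
\]
The integrand on the left is positive where $h<0$ and zero elsewhere, so
$h\geq0$. The spectral theorem now gives
$\T(t)f=\lim_{n\to\infty}(I+\frac tnA)^{-n}f\geq0$. For general $f$ it
follows that $|\T(t)f|\leq\T(t)|f|$, and we integrate using 1).

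3) By the spectral theorem, $\T(t)f$ converges in $L^2(\Omega)$ to the
orthogonal projection of $f$ onto $\ker A$. It thus suffices to show that
each $h\in\ker A$ is constant. From $\omega(h,h)=0$ we get $X_ih=0$ for all
$i$. If two smooth vector fields $X$ and $Y$ annihilate a distribution, then
so does $[X,Y]=XY-YX$. Hence all iterated brackets annihilate $h$. Near any
point, each coordinate vector field is a combination of the $X_i$ and their
iterated brackets with smooth coefficients. So all first partial derivatives
of $h$ vanish, and $h$ is constant because $\Omega$ is connected.
\end{proof}

\section{Convergence with Local Agent Interactions}
\label{sec:main}

In the model of \cite{EB}, a moving agent stops at rate $r_1(y_2-y^d)$, and a
motionless agent restarts at rate $r_2(y_2-y^d)$. The net flow into the
motionless state is the \emph{reaction term}
\begin{equation}
\label{eq:R}
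R(\y)=r_1(y_2-y^d)\,y_1-r_2(y_2-y^d)\,y_2,
\end{equation}
and the closed-loop system is
\begin{equation}
\label{eq:pde}
\begin{aligned}
(y_1)_t&=-Ay_1-R(\y),\\
(y_2)_t&=R(\y),\qquad\qquad \y(0)=\y^0 .
\end{aligned}
\end{equation}
The desired equilibrium is $\y^d=(0,y^d)$. The following assumption is in
force throughout this section.

\begin{assumption}
\label{asmp}
The target $y^d\in L^\infty(\Omega)$ is a probability density. The rates
$r_1,r_2:\mathbb R\to[0,\beta]$ are Lipschitz with constant $K$, and
\[
r_1(s)>0\iff s<0,\qquad r_2(s)>0\iff s>0 .
\]
\end{assumption}

\begin{remark}
In \cite{EB}, the sign condition is expressed by prescribing the supports
$(-\infty,0]$ and $[0,\infty)$. It is used there in the sense above; see the
proof of \cite[Proposition IV.20]{EB}. Example \ref{ex:zeros} shows that the
theorem can fail if a rate has a zero inside its half-line.
\end{remark}

\subsection{Existence of Solutions}

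From \eqref{eq:R} we obtain the pointwise bound
\[
|R(\y)-R(\z)|\leq\beta|\y-\z|+\min\{\beta,K|\y-\z|\}\,|\y| .
\]
By dominated convergence, $R:\eL^2(\Omega)\to L^2(\Omega)$ is continuous.
Moreover, for bounded $\y$ and arbitrary $\z\in\eL^2(\Omega)$,
\begin{equation}
\label{eq:lip}
\|R(\y)-R(\z)\|_2\leq(\beta+K\|\y\|_\infty)\|\y-\z\|_2 .
\end{equation}
Our notion of solution is that of \cite{EB}.

\begin{definition}
A \textbf{mild solution} of \eqref{eq:pde} on $[0,T]$ is a function
$\y\in C([0,T];\eL^2(\Omega))$ such that, for $0\leq t\leq T$,
\begin{align}
y_1(t)&=\T(t)y_1^0-\int_0^t\T(t-s)R(\y(s))\,ds,\label{eq:m1}\\
y_2(t)&=y_2^0+\int_0^tR(\y(s))\,ds.\label{eq:m2}
\end{align}
\end{definition}

\begin{proposition}
\label{prop:exist}
\textbf{(Global Existence)}
Let $\y^0\in\eL^\infty(\Omega)$ be non-negative. For every $T>0$, the system
\eqref{eq:pde} has a unique mild solution on $[0,T]$. It is non-negative and
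satisfies $\|\y(t)\|_1=\|\y^0\|_1$.
\end{proposition}

\begin{proof}
Let $\mathbf S(t)\y=(\T(t)y_1,y_2)$ and $\mathbf G(\y)=(-R(\y),R(\y))$. We
make the usual shift $\mathbf H(\y)=\beta\y+\mathbf G(\y)$ and define
\[
(\Gamma\y)(t)=e^{-\beta t}\mathbf S(t)\y^0
+\int_0^te^{-\beta(t-s)}\mathbf S(t-s)\mathbf H(\y(s))\,ds .
\]
The mild solutions are exactly the fixed points of $\Gamma$ in
$C([0,T];\eL^2(\Omega))$. Indeed, both conditions say that $\y(0)=\y^0$ and
that, for each $t\leq T$, the function $s\mapsto\mathbf S(t-s)\y(s)$ has
derivative $\mathbf S(t-s)\mathbf G(\y(s))$ on $[0,t]$. They differ only by
the integrating factor $e^{\beta s}$.

Put $C=\|\y^0\|_\infty$, and let $\mathcal Y$ be the closed set of those
$\y\in C([0,T];\eL^2(\Omega))$ with $0\leq y_i(t)\leq Ce^{\beta t}$ for
$i=1,2$ and all $t$. With the arguments of the rates omitted,
\[
\mathbf H(\y)=\big((\beta-r_1)y_1+r_2y_2,\ r_1y_1+(\beta-r_2)y_2\big),
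\]
and all four coefficients lie in $[0,\beta]$. By Lemma \ref{lem:lin},
$\mathbf S(t)$ preserves order and constants. So for $\y\in\mathcal Y$,
\[
0\leq(\Gamma\y)_i(t)\leq
Ce^{-\beta t}\Big(1+\int_0^t2\beta e^{2\beta s}ds\Big)=Ce^{\beta t},
\]
and $\Gamma$ maps $\mathcal Y$ into itself. By \eqref{eq:lip}, there is a
constant $L>0$ such that
\[
\|(\Gamma\y)(t)-(\Gamma\z)(t)\|_2\leq L\int_0^t\|\y(s)-\z(s)\|_2\,ds
\]
for all $\y\in\mathcal Y$ and all $\z\in C([0,T];\eL^2(\Omega))$. In the
equivalent norm $\|\y\|_*=\sup_{t\leq T}e^{-2Lt}\|\y(t)\|_2$, this yields
$\|\Gamma\y-\Gamma\z\|_*\leq\frac12\|\y-\z\|_*$. Hence $\Gamma$ has a fixed
point $\y\in\mathcal Y$. Since $\z$ was not required to lie in $\mathcal Y$,
the same inequality excludes any other fixed point. Conservation of mass
follows by adding \eqref{eq:m1} and \eqref{eq:m2} and integrating over
$\Omega$, since $\T(t)$ preserves means.
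\end{proof}

By uniqueness, these solutions define a single solution on $[0,\infty)$.

\subsection{Stability Analysis}

Fix a solution $\y$ as in Proposition \ref{prop:exist}, and write
\[
w(t)=y_2(t)-y^d,\qquad g(t)=R(\y(t)).
\]
The key fact is that any switching of agents at a point reduces the error
$|w|$ at that point by exactly the amount switched.

\begin{lemma}
\label{lem:key}
\textbf{(Finite Total Switching)}
For every $t\geq0$,
\begin{equation}
\label{eq:key}
|w(t)|+\int_0^t|g(s)|\,ds=|w(0)|\quad\text{a.e.\ in }\Omega .
\end{equation}
In particular,
\begin{equation}
\label{eq:int}
\int_0^\infty\|g(s)\|_1\,ds\leq\|w(0)\|_1<\infty .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:m2} and Fubini's theorem, we may choose jointly measurable
representatives such that, for a.e.\ $\x$, the function $w(\x,\cdot)$ is
locally absolutely continuous with derivative $g(\x,\cdot)$. We have
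$g=r_1(w)y_1-r_2(w)y_2$ with $y_1,y_2\geq0$. Thus $g\geq0$ where $w<0$,
$g\leq0$ where $w>0$, and $g=0$ where $w=0$. It follows that
\[
\partial_t|w|={\rm sign}(w)\,g=-|g|\quad\text{a.e.}
\]
Integration in time gives \eqref{eq:key}. Integrating \eqref{eq:key} over
$\Omega$ and letting $t\to\infty$ gives \eqref{eq:int}.
\end{proof}

We can now prove the main result, which contains Theorems IV.19 and IV.22 of
\cite{EB}.

\begin{theorem}
\label{thm:main}
\textbf{(Global Asymptotic Stability in $L^1$)}
Let $\Omega$ and $A$ be as in Section \ref{sec:not}, and let Assumption
\ref{asmp} hold. Suppose that $\y^0\in\eL^\infty(\Omega)$ is non-negative
with $\|\y^0\|_1=1$, and let $\y$ be the mild solution of \eqref{eq:pde}.
Then $\|\y(t)-\y^d\|_1$ is non-increasing in $t$ and tends to $0$ as
$t\to\infty$.
\end{theorem}

\begin{proof}
\emph{Stability.} Since $\y(t)$ and $y^d$ both have mass $1$,
\begin{equation}
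\label{eq:mass}
\|y_1(t)\|_1=-\int_\Omega w(t)\,d\x .
\end{equation}
Hence $\|\y(t)-\y^d\|_1=\int_\Omega(|w(t)|-w(t))\,d\x$. This is
non-increasing, because $\partial_t(|w|-w)=-|g|-g\leq0$ by \eqref{eq:key} and
\eqref{eq:m2}.

\emph{Existence of a limit.} By \eqref{eq:m2} and \eqref{eq:int}, $w(t)$
converges in $L^1(\Omega)$ to $w_\infty=w(0)+\int_0^\infty g(s)\,ds$. Next,
write \eqref{eq:m1} as
\[
y_1(t)=\T(t)y_1^0-\int_0^\infty\mathbf 1_{\{s\leq t\}}\T(t-s)g(s)\,ds .
\]
By Lemma \ref{lem:lin}, the integrand has $L^1$ norm at most $\|g(s)\|_1$,
and for fixed $s$ it tends to $\langle g(s)\rangle$ in $L^1(\Omega)$ as
$t\to\infty$. By \eqref{eq:int} and dominated convergence, $y_1(t)$ converges
in $L^1(\Omega)$ to the constant
\[
c=\langle y_1^0\rangle-\int_0^\infty\langle g(s)\rangle\,ds ,
\]
and $c\geq0$ because $y_1(t)\geq0$.

\emph{Identification of the limit.} By \eqref{eq:int}, there are times
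$t_k\to\infty$ with $\|g(t_k)\|_1\to0$. Along a subsequence, $g(t_k)\to0$,
$y_1(t_k)\to c$, and $w(t_k)\to w_\infty$ a.e. Since the rates are
continuous,
\begin{equation}
\label{eq:limit}
r_1(w_\infty)\,c=r_2(w_\infty)\,(y^d+w_\infty)\quad\text{a.e.\ in }\Omega .
\end{equation}
Where $w_\infty>0$, the left side is zero and the right side is positive.
Hence $w_\infty\leq0$ a.e., and \eqref{eq:mass} gives in the limit
\[
c\,|\Omega|=\|w_\infty\|_1 .
\]
If $c>0$, then $w_\infty<0$ on a set of positive measure. On that set the
left side of \eqref{eq:limit} is positive and the right side is zero, which
is impossible. Therefore $c=0$ and $w_\infty=0$.
\end{proof}

\section{Examples}
\label{sec:ex}

\begin{example}
\textbf{Brockett integrator in a cube}
\end{example}
Let $\Omega=(0,100)^3$, $X_1=\partial_{x_1}-x_2\partial_{x_3}$, and
$X_2=\partial_{x_2}+x_1\partial_{x_3}$. Interacting agents with these
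dynamics are simulated in \cite[Section V]{EB}. This case lies outside
\cite[Assumption IV.4]{EB}, since the domain has a boundary and $-A$ is not
the Laplacian. As $[X_1,X_2]=2\partial_{x_3}$, Theorem \ref{thm:main} applies
to the corresponding PDE \eqref{eq:pde}.

The simulations use the unbounded rates $r_1(s)=k\max\{-s,0\}$ and
$r_2(s)=k\max\{s,0\}$, with $k>0$. Cutting them off at a level
$\beta>k\|w(0)\|_\infty$ gives rates that satisfy Assumption \ref{asmp}. By
\eqref{eq:key}, $|w(t)|\leq|w(0)|$, so the cutoff is never reached. The
convergent solution in Theorem \ref{thm:main} thus also solves the system
with the original rates.

\begin{example}
\label{ex:zeros}
\textbf{Rates with an additional zero}
\end{example}
Let $y^d=1/|\Omega|$ and $0<a\leq1/|\Omega|$, and allow one of the rates an
extra zero. If $r_1(-a)=0$, then the constant pair $(a,y^d-a)$ is a
non-negative equilibrium of mass $1$. If $r_2(a)=0$, divide $\Omega$ into two
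sets of equal volume. Taking $y_1=0$, with $y_2=y^d+a$ on one set and
$y_2=y^d-a$ on the other, again gives such an equilibrium. So strict
positivity on the open half-lines cannot be omitted from Assumption
\ref{asmp}.

\section{Conclusion}

Under Assumption \ref{asmp}, the feedback law of Elamvazhuthi and Berman lets
only a finite total mass switch between the two states. Combined with the
convergence of the free diffusion to its mean, this proves their
stabilization theorem for bounded, non-negative data of unit mass, and
extends it to smooth bracket-generating vector fields on any connected open
set of finite volume. As in \cite{EB}, the result concerns the mean-field PDE
and gives no rate of convergence. Quantitative estimates, and the passage
from finitely many agents to the PDE, are not addressed here.

\end{document}
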